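\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\calF}{\mathcal F}
\newcommand{\calE}{\mathcal E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Op}{O_{\prec}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{Node Sign Flips in Dyadic Regression:\\ Validity without Independence, Fixed Effects, and Oracle Power}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
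Applied dyadic regressions often give every node its own fixed effect. This can leave degenerate errors, whose sums need not be asymptotically Gaussian. We show that degeneracy alone suffices for inference. If the errors involving any node have mean zero given the errors that do not involve it, then flipping the signs of nodes produces $p$-values that are uniform up to an explicit error. The result covers nonlinear statistics and requires no independence, exchangeability, mixing, or limit law. We use it to construct omnibus specification tests for linear, logit, and gravity models with node fixed effects, where the incidental parameter bias can stay random in the limit. The tests are uniformly asymptotically exact and have power at the rate $1/n$ with $n$ nodes. For the linear model, we also show that the non-Gaussian node interaction need not cost any power. A spectral filter removes it, with no finite-rank or smoothness condition. Under Gaussian dyad noise, the filtered test attains the Neyman--Pearson bound of an observer who knows the interaction.
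\end{abstract}

\section{Introduction}

Gravity equations and models of link formation are commonly estimated with a fixed effect for each node. Their standard errors are commonly clustered by node as well, because fixed effects do not remove interactions between unobserved node traits. A test of the functional form of such a model has to allow for both features.

Hounyo, Lin, and Song (2026), henceforth HLS, give omnibus specification tests for dyadic regressions with a fixed number of parameters. In their degenerate case, a node interaction, parameter estimation, and curvature make the limit non-Gaussian. They reproduce this limit with a bootstrap that weights each dyad by a product of node multipliers. Their theory concerns a fixed exchangeable and dissociated law, and it proceeds by deriving the limit and matching it term by term. Fixed effects make the degenerate case central. In a linear model with exchangeable errors independent of the covariates, they absorb the first-order projection, so what remains is always degenerate. This raises three questions. What does the product bootstrap actually require? Does it survive the estimation of $n$ incidental parameters? Must a test pay for the non-Gaussian term in power?

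Our first contribution is to show that degeneracy is the only restriction on dependence that is needed. Call an array \emph{node centered} if the entries involving any node have mean zero given all other entries. Theorem~\ref{thm:main} shows that, for statistics on which no single node has much influence, such an array can be treated as if its law were invariant under changes of node signs. The bound is nonasymptotic and covers arrays of any order. The bootstrap distribution need not converge, and it need not be close to the sampling distribution. The proof flips one node at a time. The first-order effect of a flip has mean zero, the second-order effect is the same for both signs, and the bootstrap distribution barely changes when the node is deleted.

Our second contribution is, to our knowledge, the first omnibus test for nonlinear dyadic regressions with fixed effects and dependent errors. The estimated residual process is asymptotically a cubic polynomial in the errors. Its incidental parameter term, a constant under independent errors, can have a non-Gaussian limit under dependence. Flipping the residuals and refitting reproduces all terms jointly. The tests are uniformly asymptotically exact (Theorem~\ref{thm:size}) and have power at the rate available with independent dyads (Theorem~\ref{thm:power}). Directed and bipartite data and node-specific slopes are included.

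Our third contribution is to show that, in the linear model, the non-Gaussian term can be removed. We pass the residual matrix through a spectral filter. The test remains valid for node-centered errors (Theorem~\ref{thm:filter}). For exchangeable errors it is asymptotically equivalent to the test that one would use if the latent interaction were observed, and with Gaussian noise it attains the power envelope (Theorem~\ref{thm:oracle}). The filter only has to be consistent, at no particular rate. The reason is again Theorem~\ref{thm:main}, which lets us bound the filtering error after attaching random signs to it. The gain can be as large as the difference between power near the nominal level and power near one.

Product multipliers for degenerate $U$-statistics go back to Dehling and Mikosch (1994). Wang and Xu (2022) justify sign flips for quadratic statistics of independent vectors with arbitrary covariances. Menzel (2021) and Davezies, D'Haultf{\oe}uille, and Guyonvarch (2021) study exchangeable arrays. Imai and Koike (2025) and Cai and Hu (2026) give Gaussian and Gaussian chaos approximations for high-dimensional $U$-statistics. All of these results rest on independent observed or latent inputs. The idea that conditional centering can replace mixing comes from central limit theorems for random fields (Jensen and K\"unsch, 1994; Comets and Jan\v{z}ura, 1998), which concern sums with normal limits. Canay, Romano, and Shaikh (2017) study approximate symmetry for a fixed finite group. Our proof uses Lindeberg's method as in Chatterjee (2006) and the smooth maximum of Chernozhukov, Chetverikov, and Kato (2013).

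The test statistics follow Bierens (1990) and Stute (1997), and refitting on wild bootstrap data follows Stute, Gonz\'alez Manteiga, and Presedo Quindimil (1998). Fern\'andez-Val and Weidner (2016), Graham (2017), and Dzemski (2019) analyze incidental parameter bias under conditional independence across units or dyads. Higgins and Jochmans (2024) show that the parametric bootstrap reproduces it in panel models. Juodis (2021) notes non-Gaussian limits in linear two-way fixed effects regressions. Guo, Toulis, and Wang (2026) give permutation tests for linear models with exchangeable errors, and Ding (2026) tests parametric network models with finitely many parameters. Spectral estimation of latent interactions is familiar from Bai (2009), Chatterjee (2015), and Freeman and Weidner (2023).

Node centering is part of our null hypothesis. We therefore do not cover the nondegenerate null of HLS. For the same reason, our results are compatible with the impossibility results of Menzel (2021) and Hounyo, Lin, Song, and Wang (2026), whose classes allow nonzero first-order projections.

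Section~\ref{sec:setup} sets up the model. Section~\ref{sec:flip} gives the general theorem, Section~\ref{sec:tests} the specification tests, and Section~\ref{sec:filter} the filter. All proofs are in the supplement.

\section{Model Setup}\label{sec:setup}

We write $|\cdot|$, $|\cdot|_1$, and $|\cdot|_\infty$ for the Euclidean, sum, and maximum norms, and $\|\cdot\|_q$ for the $L_q$ norm of a random variable. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. The notation $X=\Op(b)$ means that $\Pr(|X|>n^\eta b)\le C_{\eta,D}n^{-D}$ for all $\eta,D>0$. It follows from bounds $\|X\|_q\le C_qb$ for all $q$, and it is preserved by maxima over polynomially many variables. Constants depend only on their subscripts and on the constants in the assumptions. Everything else may vary with $n$.

\subsection{Node-centered arrays}

There are $n$ nodes and a finite set $\calE$ of observations. Each observation $e$ involves a nonempty set of nodes, and we write $j\in e$ if it involves node $j$.

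\begin{definition}[Node centering]\label{def:nc}
An array $\eps=(\eps_e)_{e\in\calE}$ of integrable random vectors is node centered if there are $\sigma$-fields $\calF_1,\ldots,\calF_n$ such that
\[
 \eps_e\text{ is $\calF_j$-measurable if }j\notin e,
 \qquad E[\eps_e\mid\calF_j]=0\text{ if }j\in e.
\]
\end{definition}

One can always take $\calF_j$ to be generated by the entries that do not involve $j$. For dyads, the condition says that the errors of $i$ with its other partners, together with all errors among third parties, do not predict the error of $i$ with $j$.

Independent centered errors are node centered. So is $\eps_{ij}=f_{ij}(U_i,U_j,U_{ij})$, when the latent variables are independent and $E[\eps_{ij}\mid U_i]=E[\eps_{ij}\mid U_j]=0$. The marks in the degenerate case of HLS have this form. Mixtures of node-centered laws are node centered. Thus these arrays may be multiplied entrywise by an independent array of volatilities with arbitrary dependence.

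For $s\in\{-1,0,1\}^n$, define
\[
 (s\circ\eps)_e=\eps_e\prod_{j\in e}s_j .
\]
Setting $s_j=-1$ flips node $j$, and setting $s_j=0$ deletes it. Both operations preserve node centering. Throughout, $\xi$ is uniform on $\{-1,1\}^n$ and independent of the data.

\subsection{Regression model and null hypothesis}

Covariates and fixed effects are treated as nonrandom. Let $\bm\beta=(\bm\theta,\bm a_1,\ldots,\bm a_n)$ collect a common parameter and a parameter for each node. We observe
\begin{equation}\label{eq:model}
 Y_e=m_e(\bm z_e^\top\bm\beta_0)+d_e+\eps_e,\qquad \sum_e\bm z_ed_e=\bm0,
\end{equation}
where $m_e$ is a known function and $d_e$ is a nonrandom departure from the model. The second equation makes $\bm\beta_0$ the pseudo-true value. The null hypothesis is
\[
 H_0:\quad d_e=0\ \text{ for all }e .
\]
The leading example has $\bm z_{ij}^\top\bm\beta=\bm X_{ij}^\top\bm\theta+a_i+a_j$, with $m_e$ the identity, logistic, or exponential function. For directed data, each pair has two observations and $\bm a_i$ holds a sender effect and a receiver effect.

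\begin{assumption}[Errors]\label{ass:errors}
Each observation involves two nodes, and each pair of nodes has at most $C_0$ observations. The real array $\eps$ is node centered, $\max_e\|\eps_e\|_q\le C_q$ for every $q$, and $|d|_\infty\le C_0$.
\end{assumption}

\begin{assumption}[Design]\label{ass:design}
(i) The blocks $\bm\theta$ and $\bm a_i$ have dimension at most $C_0$. The vector $\bm z_e$ vanishes outside the blocks $\bm\theta$ and $\bm a_i$, $i\in e$, and $|\bm z_e|_\infty\le C_0$.
(ii) There is a matrix $\bm N$, possibly zero, with at most $C_0$ rows and entries bounded by $C_0$, such that every attainable index vector $(\bm z_e^\top\bm\beta)_e$ is attained with $\bm N\bm\beta=\bm0$. For some $c_0>0$ and all $\bm\beta$,
\[
 \sum_e(\bm z_e^\top\bm\beta)^2+|\bm N\bm\beta|^2\ge c_0\Big(n^2|\bm\theta|^2+n\sum_i|\bm a_i|^2\Big).
\]
(iii) $|\bm\beta_0|_\infty\le C_0$ and $\bm N\bm\beta_0=\bm0$. On each bounded interval, uniformly in $e$ and $n$, the first three derivatives of $m_e$ are bounded and $m_e'$ is bounded below by a positive constant.
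\end{assumption}

The matrix $\bm N$ is a normalization, such as equal sums of sender and receiver effects. On a complete network with additive effects, part (ii) asks that the regressors retain variation after the effects are removed.

Let $\widehat{\bm\beta}$ solve
\begin{equation}\label{eq:estimator}
 \sum_e\bm z_e\{Y_e-m_e(\bm z_e^\top\widehat{\bm\beta})\}=\bm0,\qquad \bm N\widehat{\bm\beta}=\bm0 .
\end{equation}
In the three examples this is least squares, logit, or Poisson pseudo-maximum likelihood. With residuals $\widehat\eps_e$ and instruments $h_{ke}$, the residual process is
\begin{equation}\label{eq:process}
 \widehat R_k=\frac1n\sum_eh_{ke}(\widehat{\bm\beta})\,\widehat\eps_e,\qquad k=1,\ldots,p .
\end{equation}
We set $\widehat R=0$ if \eqref{eq:estimator} has no solution. The instruments may depend on the fitted effects. This allows the test to detect a wrong link function or nonadditive effects.

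\begin{assumption}[Instruments]\label{ass:instruments}
$p\le n^{C_0}$. Each $h_{ke}(\bm\beta)$ depends only on $\bm\theta$ and $\bm a_i$, $i\in e$. These functions and their first three derivatives are uniformly bounded on $|\bm\beta|_\infty\le C_0+2$.
\end{assumption}

\subsection{Effect of estimating the fixed effects}

Evaluate $m_e'$, $m_e''$, $h_{ke}$, and the derivatives of $h_{ke}$ at $\bm\beta_0$. For a real array $x$, put
\[
 \bm H=\sum_em_e'\bm z_e\bm z_e^\top+\bm N^\top\bm N,\qquad
 \bm\delta=\bm H^{-1}\sum_e\bm z_ex_e,\qquad
 q_{ke}=h_{ke}-\bm z_e^\top\bm H^{-1}\sum_fm_f'\bm z_fh_{kf}.
\]
Thus $\bm\delta=\bm\delta(x)$ is the linearized estimation error, and $q_k$ is the instrument after the regressors are projected out. Define
\begin{equation}\label{eq:poly}
 \Pi_k(x)=\frac1n\sum_e\Big\{q_{ke}x_e-\tfrac12(\bm z_e^\top\bm\delta)^2q_{ke}m_e''
 +(x_e-m_e'\bm z_e^\top\bm\delta)\nabla h_{ke}^\top\bm\delta
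 +\tfrac12x_e\bm\delta^\top\nabla^2h_{ke}\bm\delta\Big\}
\end{equation}
and the drift $\mu_k=n^{-1}\sum_eh_{ke}d_e$.

\begin{proposition}[Expansion of the residual process]\label{prop:expansion}
Under Assumptions~\ref{ass:errors}--\ref{ass:instruments},
\[
 |\widehat R-\Pi(\eps)-\mu|_\infty=\Op(n^{-1/2}+|d|_\infty).
\]
\end{proposition}

The second term in \eqref{eq:poly} is the analogue of the curvature term of HLS, now summed over $n$ estimated effects. The last two terms come from using fitted effects in the instruments.

\begin{remark}[A random incidental parameter bias]\label{rem:bias}
Take the undirected model with logistic $m$, $\theta_0\ne0$, and all $a_i=0$. Let $(s_i,t_i)$ take each value in $\{-1,1\}^2$ for $n/4$ nodes. Set $X_{ij}=s_is_j$ and $h_{ij}=X_{ij}(t_i+t_j)$. Let $\eps_{ij}=\lambda\phi_i\phi_j$, where the $\phi_i$ are independent random signs if $t_i=1$ and are zero otherwise. Then $q=h+O(1/n)$ and $\delta_i=\lambda\phi_i\sum_j\phi_j/\{nm'(\theta_0)\}+\Op(1/n)$. The second term of \eqref{eq:poly} contributes $-\frac12m''(\theta_0)\sum_it_i\delta_i^2+o_p(1)$. Hence
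\[
 \widehat R\rightsquigarrow\frac\lambda2(Z_1^2-1)-\frac{\lambda^2m''(\theta_0)}{8m'(\theta_0)^2}Z_2^2
\]
for independent standard normal $Z_1,Z_2$. Subtracting a constant cannot undo the effect of estimation here.
\end{remark}

\section{Sign-Flip Inference for Node-Centered Arrays}\label{sec:flip}

This section concerns general arrays. It does not use Assumptions~\ref{ass:errors}--\ref{ass:instruments} except where stated.

\subsection{Statistics and $p$-values}

Let $F$ be a measurable map from arrays to $\R^p$, and let $\Phi$ be one of
\[
 \Phi_{\rm KS}(y)=\max_k|y_k|,\qquad
 \Phi_{\rm CvM}(y)=\Big(\sum_k\pi_ky_k^2\Big)^{1/2},\qquad
 \Phi_{+}(y)=y_1,
\]
where $\pi$ is a nonrandom probability vector. These give Kolmogorov--Smirnov, Cram\'er--von Mises, and one-sided tests. Put $\ell=1+\log p$, $T=\Phi(F(\eps))$, and $T^*=\Phi(F(\xi\circ\eps))$.

We break near ties at random. Let $V,V^*$ be independent draws from a fixed smooth density supported in $[-1/2,1/2]$, independent of everything else. For $\omega\in(0,1]$, define
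\begin{equation}\label{eq:pvalue}
 \widehat p={\Pr}^*\{T^*+\omega V^*\ge T+\omega V\},
\end{equation}
where $\Pr^*$ and $E^*$ integrate over $(\xi,V^*)$ only. For any $p$-value, let
\[
 \operatorname{err}(\widehat p)=\sup_{0\le\alpha\le1}|\Pr(\widehat p\le\alpha)-\alpha| .
\]

To measure the influence of node $j$, fix $s\in\{-1,1\}^n$. Let $F^+$, $F^-$, and $F^0$ be the values of $F(s\circ\eps)$ when $s_j$ is replaced by $1$, $-1$, and $0$. Define the odd and even parts $D$ and $S$ by
\begin{equation}\label{eq:oddeven}
 F^{\pm}=F^0\pm D+S .
\end{equation}

\begin{definition}[Influence bounds]\label{def:influence}
The numbers $b_1,\ldots,b_n$ are influence bounds for $F$ if, for every $j$ and $s$,
\[
 \big\||D|_\infty\big\|_3\le b_j,\qquad
 \big\||S|_\infty\big\|_{3/2}\le b_j^2,\qquad
 \big\||E[D\mid\calF_j]|_\infty\big\|_1\le b_j^3 .
\]
\end{definition}

For a smooth $F$, the leading part of $D$ is linear in the entries involving $j$, with $\calF_j$-measurable coefficients. Node centering gives this part conditional mean zero. That is why the third bound can be of third order.

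\subsection{Validity}

\begin{theorem}[Sign flips without independence]\label{thm:main}
Let $\eps$ be node centered and let $b_1,\ldots,b_n$ be influence bounds for $F$. Then
\[
 \operatorname{err}(\widehat p)\le\frac C\omega\Big(\ell^2\sum_{j=1}^nb_j^3\Big)^{1/3},
\]
where $C$ depends only on the density of $V$.
\end{theorem}

For a statistic of order one, $b_j$ is typically about $n^{-1/2}$. The bound is then about $n^{-1/6}/\omega$, so $\omega$ can tend to zero at a polynomial rate. Two broad classes of statistics behave in this way.

\begin{corollary}[Sums of any order]\label{cor:sums}
Let $\calE$ be any collection of $r$-element sets of nodes. Let $\eps$ be node centered, with $\eps_e\in\R^p$ and $E|\eps_e|_\infty^3\le M^3$. For $F(\eps)=n^{-r/2}\sum_e\eps_e$,
\[
 \operatorname{err}(\widehat p)\le C_r\frac M\omega\Big(\frac{\ell^{3r+1}}n\Big)^{1/6}.
\]
\end{corollary}

With $r=2$, this justifies the product bootstrap for degenerate dyadic marks on grids of exponential size. Compared with Theorem~5 of HLS, it needs no exchangeability, dissociation, or entropy condition, and three moments suffice. It is a statement about $p$-values, since there may be no limit process to approximate.

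Call a function of a real array a \emph{bounded polynomial} if it has the form
\begin{equation}\label{eq:boundedpoly}
 \sum_{r=1}^{r_0}n^{-r}\sum_{e_1,\ldots,e_r}c(e_1,\ldots,e_r)\,x_{e_1}\cdots x_{e_r},
\end{equation}
where $r_0$ and the nonrandom coefficients $c$ are bounded by constants.

\begin{corollary}[Polynomials]\label{cor:poly}
Under Assumption~\ref{ass:errors}, suppose that $p\le n^{C_0}$ and that the coordinates of $F$ are bounded polynomials. Then $\operatorname{err}(\widehat p)\le C_\eta n^{-1/6+\eta}/\omega$ for every $\eta>0$.
\end{corollary}

The theorem can also be used to show that a remainder term vanishes.

\begin{corollary}[Negligible terms]\label{cor:transfer}
In Theorem~\ref{thm:main}, suppose that $\ell^2\sum_jb_j^3\to0$ and $\Phi\in\{\Phi_{\rm KS},\Phi_{\rm CvM}\}$. If $\Phi(F(\xi\circ\eps))\to0$ in probability, then $\Phi(F(\eps))\to0$ in probability.
\end{corollary}

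\begin{remark}[Tie breaking]
Since $\widehat p\le\Pr^*(T^*\ge T-\omega)$, the nonrandomized test that rejects when the right side is at most $\alpha$ has size at most $\alpha+\operatorname{err}(\widehat p)$. The ordinary bootstrap $p$-value differs from $\widehat p$ by at most $\Pr^*(|T^*-T|\le\omega)$, which can be read from the draws. Tie breaking replaces an anti-concentration condition. Cai and Hu (2026) show that, without further structure, anti-concentration bounds for maxima of Gaussian chaos deteriorate linearly in $p$.
\end{remark}

\begin{remark}[Necessity]
For each fixed array $x$, the array $\xi\circ x$ is node centered. A test $\varphi$ with level $\alpha$ under all node-centered laws therefore satisfies $E\varphi(\xi\circ x)\le\alpha$ for every $x$. As in Lehmann and Stein (1949), it must be a sign randomization test. Centering cannot be dropped either. For a fixed exchangeable dyadic array with finite variance and a nonzero first-order projection, $n^{-1}\sum_e\eps_e$ diverges while its flipped version is $O_p(1)$.
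\end{remark}

\section{Specification Tests with Fixed Effects}\label{sec:tests}

\subsection{The sign-flip bootstrap}

\begin{algorithm}[Flip and refit]\label{alg:refit}\leavevmode
\begin{enumerate}[leftmargin=*]
\item Compute $\widehat{\bm\beta}$, the residuals, and $T=\Phi(\widehat R)$.
\item Draw node signs $\xi$ and set $Y_e^*=m_e(\bm z_e^\top\widehat{\bm\beta})+(\xi\circ\widehat\eps)_e$.
\item Solve \eqref{eq:estimator} with outcomes $Y^*$. Recompute \eqref{eq:process}, including the instruments, to obtain $\widehat R^*$. Set $T^*=\Phi(\widehat R^*)$.
\item Reject $H_0$ if the $p$-value \eqref{eq:pvalue} is at most $\alpha$.
\end{enumerate}
\end{algorithm}

The outcomes $Y^*$ need not be binary or nonnegative, because only \eqref{eq:estimator} is used. Estimating $\widehat p$ from $B\ge2$ draws adds at most $C(\log B/B)^{1/2}$ to the bounds below, by Hoeffding's inequality.

\subsection{Validity and power}

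\begin{theorem}[Uniform exactness]\label{thm:size}
Under $H_0$ and Assumptions~\ref{ass:errors}--\ref{ass:instruments}, the $p$-value of Algorithm~\ref{alg:refit} satisfies, for every $\eta>0$,
\[
 \sup_{0\le\alpha\le1}|\Pr(\widehat p\le\alpha)-\alpha|\le C_\eta\,n^{-1/6+\eta}/\omega .
\]
\end{theorem}

The bound is uniform over designs, fixed effects, and error laws. It requires no lower bound on a variance and no condition on the quantiles of a limit. It also gives confidence sets for a coefficient. To test a value of $\theta_1$, absorb its contribution into $m_e$ and use the corresponding regressor as the instrument.

\begin{theorem}[Power]\label{thm:power}
Under Assumptions~\ref{ass:errors}--\ref{ass:instruments}, $\widehat p\to0$ in probability in either of the following cases, where $c>0$ is fixed:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\Phi(\mu)\ge n^c$;
\item $\Phi=\Phi_{\rm CvM}$, $|d|_\infty\le n^{-c}$, and $\Phi(\mu)\to\infty$.
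\end{enumerate}
\end{theorem}

Part (ii) covers departures of size $c_n/n$ that are correlated with the instruments, with $c_n\to\infty$ arbitrarily slowly. No test is consistent against departures of size $O(1/n)$, even with independent normal errors.

Part (i) makes the KS test omnibus. Let $\bm X_e$ be a bounded covariate vector of fixed dimension, and let $\bm A_e$ stack the effects of the two nodes of $e$. Use the instruments
\[
 \ind\{\bm X_e\preceq\bm x\}\exp(\bm t^\top\bm A_e),
\]
where $\bm x$ ranges over a neighborhood of a rectangle containing the covariates, $\bm t$ ranges over the unit cube, and both lie on grids of mesh $1/n$. Suppose that $|\calE|$ is of order $n^2$. Suppose also that the empirical law of $(\bm X_e,\bm A_e,d_e)$ converges to a law under which $E[d\mid\bm X,\bm A]\ne0$. Distribution functions and Laplace transforms determine compactly supported signed measures. Thus $E[d\,\ind\{\bm X\preceq\bm x\}\exp(\bm t^\top\bm A)]\ne0$ for some $(\bm x,\bm t)$, and by right continuity we may take the coordinates of $\bm x$ to avoid the marginal atoms. Nearby grid points then show that $\Phi_{\rm KS}(\mu)$ is of order $n$.

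\section{Removing the Node Interaction}\label{sec:filter}

\subsection{A filtered test}

The tests above, like those of HLS, account for the node interaction through the critical value. We now remove it from the statistic.

\begin{assumption}[Linear model]\label{ass:linear}
Each pair $i<j$ is observed once, $m_e$ is the identity, and $\bm z_{ij}^\top\bm\beta=\bm X_{ij}^\top\bm\theta+a_i+a_j$. The instruments do not depend on $\bm\beta$, and $|d|_\infty\le C_0/n$.
\end{assumption}

Identify dyadic arrays with symmetric matrices that have zero diagonal. Let $\widehat{\bm A}=\widehat\eps/n$. For $\tau\in(0,1]$, apply the function
\[
 g(t)=\frac{\tau^2t}{t^2+\tau^2}
\]
to the eigenvalues of $\widehat{\bm A}$. This leaves eigenvalues much smaller than $\tau$ nearly unchanged and suppresses those much larger. Define
\begin{equation}\label{eq:filtered}
 \widetilde R_k=\sum_{i<j}q_{k,ij}\,g(\widehat{\bm A})_{ij},\qquad
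 \widetilde R_k^*=\sum_{i<j}q_{k,ij}\,\xi_i\xi_j\,g(\widehat{\bm A})_{ij}.
\end{equation}
Let $\widetilde p$ be the $p$-value \eqref{eq:pvalue} for $T=\Phi(\widetilde R)$ and $T^*=\Phi(\widetilde R^*)$. It takes one regression and one eigendecomposition, with no refitting.

\begin{theorem}[Validity of the filtered test]\label{thm:filter}
Under $H_0$ and Assumptions~\ref{ass:errors}--\ref{ass:linear}, for every $\eta>0$,
\[
 \operatorname{err}(\widetilde p)\le C_\eta\,n^{-1/6+\eta}\tau^{-3/2}/\omega .
\]
\end{theorem}

For example, $\tau=\omega=n^{-1/20}$ makes the bound vanish. Validity does not require the errors to split into an interaction and noise. Such a decomposition is needed only to describe power.

\subsection{Oracle power}

\begin{assumption}[Interaction and noise]\label{ass:oracle}
$\eps=\gamma+\zeta$, where the array of pairs $(\gamma_{ij},\zeta_{ij})$ is node centered and has uniformly bounded moments of every order. Moreover:
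(i) for each $\eta>0$ there is an $r$ such that, for all large $n$ and with probability at least $1-\eta$, some symmetric $\bm M$ of rank at most $r$ satisfies $\|\gamma/n-\bm M\|_F\le\eta$;
(ii) $\tr\{(\zeta/n)^4\}=O_p(1/n)$.
\end{assumption}

This covers every fixed error law $f(U_i,U_j,U_{ij})$ of the type considered by HLS that is independent of the covariates and has moments of all orders. Its mean and first-order projections do not affect the residuals. Take $\gamma$ and $\zeta$ to be its node interaction and dyad noise. Part (i) follows by approximating the interaction kernel in mean square by step functions. Part (ii) holds, as HLS observe, because only $O(n^3)$ terms of $\tr(\zeta^4)$ have nonzero mean.

An observer who knew $\gamma$ would subtract it from the outcome and use
\[
 R_k^o=\frac1n\sum_{i<j}q_{k,ij}\zeta_{ij}+\mu_k,\qquad
 R_k^{o,*}=\frac1n\sum_{i<j}q_{k,ij}\xi_i\xi_j\zeta_{ij}
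\]
as the statistic and its ideal bootstrap version.

\begin{theorem}[Oracle equivalence and the power envelope]\label{thm:oracle}
Suppose that Assumptions~\ref{ass:errors}--\ref{ass:oracle} hold, $\tau\to0$, $\tau\ge n^{-1/10}$, and $\omega\to0$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\Phi_{\rm CvM}(\widetilde R-R^o)$ and $\Phi_{\rm CvM}(\widetilde R^*-R^{o,*})$ tend to zero in probability.
\item Suppose also that the $\zeta_{ij}$ are i.i.d.\ $N(0,\sigma^2)$ and independent of $\gamma$, and that $\sum_{i<j}d_{ij}^2/\sigma^2\to\vartheta^2$ with $\vartheta>0$. For $\alpha\in(0,1)$, the one-sided filtered test with instrument $h=nd$ satisfies
\[
 \Pr(\widetilde p\le\alpha)\to\Pr\{N(0,1)>z_{1-\alpha}-\vartheta\},
\]
where $z_{1-\alpha}$ is the normal quantile. No test of asymptotic level $\alpha$ has greater limiting power, even if it is given $\gamma$, $\sigma$, and $\bm\beta_0$.
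\end{enumerate}
\end{theorem}

\begin{remark}[Size of the gain]
Take no regressors, balanced signs $s_i$, and $d_{ij}=c\{s_is_j+1/(n-1)\}/n$ with $c>0$. Let $\gamma_{ij}=\lambda\phi_i\phi_j$ for independent random signs $\phi_i$. In the setting of part (ii), the unfiltered statistic converges to
\[
 \tfrac c2\{\lambda(Z_1^2-1)+\sqrt2\sigma Z_2+c\},
\]
and the last summand is absent under $H_0$. Even with exact critical values, its limiting power tends to $\alpha$ as $\lambda\to\infty$. The filtered test has $\vartheta=c/(\sqrt2\sigma)$ for every $\lambda$, so its limiting power is near one when $c$ is large.
\end{remark}

\section{Conclusion}

Node centering is enough to justify sign-flip inference for a wide class of nonlinear statistics. It yields uniformly exact omnibus tests for dyadic regressions with fixed effects, including cases in which the incidental parameter bias is random. In the linear model it also shows that a latent node interaction can be filtered out with no asymptotic loss relative to observing it.

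The results have limits. Node heterogeneity that violates centering, such as a random slope omitted from the design, is not allowed under the null. The regression theorems concern dense networks and errors with moments of all orders. Oracle power is proved only for the linear model. We have not optimized the rates or the choice of $\omega$ and $\tau$, and we report no simulations.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Bai, J. (2009). Panel data models with interactive fixed effects. \emph{Econometrica} 77, 1229--1279.
\item Bierens, H. J. (1990). A consistent conditional moment test of functional form. \emph{Econometrica} 58, 1443--1458.
\item Cai, L. and Q. Hu (2026). Approximation theorems for high-dimensional canonical U-statistics: Gaussian chaos and phase transition. arXiv:2609.20529.
\item Canay, I. A., J. P. Romano, and A. M. Shaikh (2017). Randomization tests under an approximate symmetry assumption. \emph{Econometrica} 85, 1013--1030.
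\item Chatterjee, S. (2006). A generalization of the Lindeberg principle. \emph{Annals of Probability} 34, 2061--2076.
\item Chatterjee, S. (2015). Matrix estimation by universal singular value thresholding. \emph{Annals of Statistics} 43, 177--214.
\item Chernozhukov, V., D. Chetverikov, and K. Kato (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Annals of Statistics} 41, 2786--2819.
\item Comets, F. and M. Jan\v{z}ura (1998). A central limit theorem for conditionally centred random fields with an application to Markov fields. \emph{Journal of Applied Probability} 35, 608--621.
\item Davezies, L., X. D'Haultf{\oe}uille, and Y. Guyonvarch (2021). Empirical process results for exchangeable arrays. \emph{Annals of Statistics} 49, 845--862.
\item Ding, O. (2026). Testing conditional moment restrictions in networks. arXiv:2611.11183.
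\item Dehling, H. and T. Mikosch (1994). Random quadratic forms and the bootstrap for U-statistics. \emph{Journal of Multivariate Analysis} 51, 392--413.
\item Dzemski, A. (2019). An empirical model of dyadic link formation in a network with unobserved heterogeneity. \emph{Review of Economics and Statistics} 101, 763--776.
\item Fern\'andez-Val, I. and M. Weidner (2016). Individual and time effects in nonlinear panel models with large $N$, $T$. \emph{Journal of Econometrics} 192, 291--312.
\item Freeman, H. and M. Weidner (2023). Linear panel regressions with two-way unobserved heterogeneity. \emph{Journal of Econometrics} 237, 105498.
\item Graham, B. S. (2017). An econometric model of network formation with degree heterogeneity. \emph{Econometrica} 85, 1033--1063.
\item Guo, W., P. Toulis, and Y. Wang (2026). Finite-sample valid permutation inference under multi-way clustering. arXiv:2601.08610.
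\item Higgins, A. and K. Jochmans (2024). Bootstrap inference for fixed-effect models. \emph{Econometrica} 92, 411--427.
\item Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. \emph{Annals of Mathematical Statistics} 23, 169--192.
\item Hounyo, U., J. Lin, and X. Song (2026). Specification testing for dyadic regression models. arXiv:2607.26366.
\item Hounyo, U., J. Lin, X. Song, and H. Wang (2026). Uniform inference for two-way clustered data. arXiv:2611.16584.
\item Imai, S. and Y. Koike (2025). Gaussian approximation for high-dimensional U-statistics with size-dependent kernels. arXiv:2504.10866.
\item Jensen, J. L. and H. R. K\"unsch (1994). On asymptotic normality of pseudo likelihood estimates for pairwise interaction processes. \emph{Annals of the Institute of Statistical Mathematics} 46, 475--486.
\item Juodis, A. (2021). This shock is different: Estimation and inference in misspecified two-way fixed effects panel regressions. Working paper.
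\item Lehmann, E. L. and C. Stein (1949). On the theory of some non-parametric hypotheses. \emph{Annals of Mathematical Statistics} 20, 28--45.
\item Menzel, K. (2021). Bootstrap with cluster-dependence in two or more dimensions. \emph{Econometrica} 89, 2143--2188.
\item Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability} 22, 1679--1706.
\item Simons, G. and Y.-C. Yao (1999). Asymptotics when the number of parameters tends to infinity in the Bradley--Terry model for paired comparisons. \emph{Annals of Statistics} 27, 1041--1060.
\item Stute, W. (1997). Nonparametric model checks for regression. \emph{Annals of Statistics} 25, 613--641.
\item Stute, W., W. Gonz\'alez Manteiga, and M. Presedo Quindimil (1998). Bootstrap approximations in model checks for regression. \emph{Journal of the American Statistical Association} 93, 141--149.
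\item Wang, R. and W. Xu (2022). An approximate randomization test for the high-dimensional two-sample Behrens--Fisher problem under arbitrary covariances. \emph{Biometrika} 109, 1117--1132.
\end{list}}

\clearpage
\appendix
\numberwithin{equation}{section}
\begin{center}{\large\bf Supplementary Materials}\end{center}

Section~\ref{app:foundations} proves the results for general arrays. Section~\ref{app:fe} treats fixed effects, and Section~\ref{app:filter} treats the filter.

\section{Technical Foundations for Node-Centered Arrays}\label{app:foundations}

\subsection{The sign-flip bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\delta\in(0,1)$ and put $\rho=\delta\omega$. Derivatives are measured as multilinear forms on $(\R^p,|\cdot|_\infty)$.

\emph{(i) Smoothing.}
There is a smooth $\Phi_\rho$ with $|\Phi_\rho-\Phi|\le\rho$ whose $r$th derivative is bounded by $C(\ell/\rho)^{r-1}$ for $r=1,2,3$. For KS, take $\lambda^{-1}\log\sum_k(e^{\lambda y_k}+e^{-\lambda y_k})$ with $\lambda=\log(2p)/\rho$. For CvM, take $(\rho^2+\sum_k\pi_ky_k^2)^{1/2}$. The function $\Phi_+$ needs no smoothing. Replacing $\Phi$ by $\Phi_\rho$ changes $\widehat p$ by at most $C\delta$, because $V^*$ has a bounded density. We make this replacement and write $T(s)=\Phi_\rho(F(s\circ\eps))$.

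Let $M_r=\omega^{-1}(\ell/\rho)^{r-1}$, so that $M_1\le M_2\le M_3$. Suppose that $\chi:\R\to\R$ satisfies $|\chi^{(r)}|\le C\omega^{-r}$ for $r=1,2,3$. Then the $r$th derivative of $f=\chi\circ\Phi_\rho$ is bounded by $CM_r$. Expand $f(F^\pm)$ around $F^0+S$, using \eqref{eq:oddeven}, and then move the base point to $F^0$. This gives
\begin{align}
 \big|\tfrac12\{f(F^+)+f(F^-)\}-f(F^0)\big|&\le C(M_1|S|_\infty+M_2|D|_\infty^2),\label{eq:even}\\
 \big|\tfrac12\{f(F^+)-f(F^-)\}-\nabla f(F^0)^\top D\big|&\le C(M_2|S|_\infty|D|_\infty+M_3|D|_\infty^3).\label{eq:odd}
\end{align}

\emph{(ii) Deleting a node from the bootstrap distribution.}
Let $\bar K(t)=\Pr(V\ge t)$ and
\[
 G(t)=E^*\bar K\big(\{t-T(\xi)\}/\omega\big).
\]
Then $\widehat p=G(T(\bm1)+\omega V)$, where $\bm1$ is the vector of ones. Define $G_j$ in the same way with $\xi_j$ replaced by zero. The function $G_j$ is $\calF_j$-measurable. Average first over $\xi_j$ and apply \eqref{eq:even}, whose right side does not depend on $t$. Minkowski's inequality over the remaining signs gives
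\begin{equation}\label{eq:delete}
 \Big\|\sup_t|G(t)-G_j(t)|\Big\|_{3/2}\le CM_2b_j^2 .
\end{equation}

\emph{(iii) Telescoping.}
Let $\psi:\R\to[0,1]$ have Lipschitz constant $1/\delta$. Put
\[
 \chi(t)=E_V\psi(G(t+\omega V)),\qquad \chi_j(t)=E_V\psi(G_j(t+\omega V)),
\]
where $E_V$ integrates over $V$ only. These are convolutions, so derivatives can be placed on the density of $V$. Hence
\begin{equation}\label{eq:chi}
 |\chi_j^{(r)}|\le C\omega^{-r}\quad(r=1,2,3),\qquad
 |\chi'-\chi_j'|\le C\rho^{-1}\sup_t|G(t)-G_j(t)| .
\end{equation}
We have $E\psi(\widehat p)=E\chi(T(\bm1))$. Given the data, $G$ is the continuous survival function of $T(\xi)+\omega V$. Therefore $E\chi(T(\xi))=\int_0^1\psi$. Replace the coordinates of $\bm1$ by those of $\xi$ one at a time, keeping $\chi$ fixed. Since $\xi$ is independent of the data,
\begin{equation}\label{eq:telescope}
 \Big|E\psi(\widehat p)-\int_0^1\psi\Big|\le\frac12\sum_{j=1}^n\max_s\big|E\{\chi(T^+)-\chi(T^-)\}\big|,
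\end{equation}
where $T^\pm=\Phi_\rho(F^\pm)$ for the given $j$ and $s$.

\emph{(iv) One flip.}
We have $|T^+-T^-|\le C|D|_\infty$. By \eqref{eq:delete}, \eqref{eq:chi}, and H\"older's inequality, replacing $\chi$ by $\chi_j$ changes the $j$th term of \eqref{eq:telescope} by at most $C\rho^{-1}M_2b_j^3\le CM_3b_j^3$. Now apply \eqref{eq:odd} to $f=\chi_j\circ\Phi_\rho$. Its right side has expectation at most $CM_3b_j^3$. The vector $\nabla f(F^0)$ is $\calF_j$-measurable, so
\[
 |E\,\nabla f(F^0)^\top D|\le CM_1E\big|E[D\mid\calF_j]\big|_\infty\le CM_1b_j^3 .
\]
Thus \eqref{eq:telescope} is at most $CM_3\sum_jb_j^3$.

Choose piecewise linear $\psi$ above and below the indicator of $(-\infty,\alpha]$, and undo the smoothing. We obtain
\[
 \operatorname{err}(\widehat p)\le C\Big(\delta+\frac{\ell^2\sum_jb_j^3}{\omega^3\delta^2}\Big).
\]
Take $\delta=(\ell^2\sum_jb_j^3)^{1/3}/\omega$. If this value is at least one, the claim is trivial. If it is zero, let $\delta\downarrow0$.
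\end{proof}

\subsection{Moment bounds}

For martingale differences $y_j$ in $\R^p$ and $q\ge2$,
\begin{equation}\label{eq:pinelis}
 \Big\|\,\big|\textstyle\sum_jy_j\big|_\infty\Big\|_q\le C_q\sqrt\ell\,\Big(\sum_j\big\||y_j|_\infty\big\|_q^2\Big)^{1/2}.
\end{equation}
This follows from the Rosenthal--Burkholder inequality of Pinelis (1994, Theorem~4.1), applied to the $\ell_r$ norm with $r=\max(2,\log p)$. That norm is $(2,\sqrt{r-1})$-smooth and is equivalent to $|\cdot|_\infty$ up to an absolute constant.

\begin{lemma}[Sums]\label{lem:sums}
Let $x$ be a node-centered array in $\R^p$ indexed by distinct $r$-element sets of nodes. For $q\ge2$,
\[
 \Big\|\,\big|\textstyle\sum_ex_e\big|_\infty\Big\|_q\le(C_q\sqrt\ell)^r\Big(\sum_e\big\||x_e|_\infty\big\|_q^2\Big)^{1/2}.
\]
If each set carries a bounded number of entries, the same holds with a larger constant.
\end{lemma}

\begin{proof}
Let $y_j$ be the sum of the entries whose largest node is $j$. Then $y_1,\ldots,y_{j-1}$ are $\calF_j$-measurable and $E[y_j\mid\calF_j]=0$. Hence \eqref{eq:pinelis} applies. For $r>1$, the entries in $y_j$, indexed by $e\setminus\{j\}$, form a node-centered array of order $r-1$ on the nodes below $j$. Induction proves the bound. For the last statement, first add the entries that share a node set.
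\end{proof}

\begin{lemma}[Multilinear forms]\label{lem:forms}
Let $\calE$ be as in Assumption~\ref{ass:errors}, and let $q\ge2$. Let $x^1,\ldots,x^r$ be real arrays that are node centered for the same $\sigma$-fields, with $\|x_e^a\|_{rq}\le M_a$. Let $J$ be a set of at most two nodes. Suppose that the nonrandom coefficients $c(e_1,\ldots,e_r)\in[-1,1]$ vanish unless $\sum_a\#\{j\in J:j\in e_a\}\ge v$. Then
\[
 \Big\|n^{-r}\sum_{e_1,\ldots,e_r}c(e_1,\ldots,e_r)\,x^1_{e_1}\cdots x^r_{e_r}\Big\|_q\le C_{q,r}\,n^{-v/2}\prod_aM_a .
\]
The case $J=\emptyset$, $v=0$ places no restriction on the support of $c$.
\end{lemma}

\begin{proof}
Split the sum into boundedly many parts, according to which of the $2r$ endpoints coincide with one another or with members of $J$. Fix one part. Call a node outside $J$ a leaf if it occurs in exactly one factor, and inner if it occurs in more. If there are $L$ leaves and $I$ inner nodes, then $L+2I+v\le2r$.

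Fix the labels of the inner nodes, in at most $n^I$ ways. Index the remaining terms by their sets of leaves, with boundedly many terms for each set. These terms form a node-centered array on the nodes that are neither inner nor in $J$. Indeed, if such a node $j$ is not a leaf of a term, then every factor is $\calF_j$-measurable. If it is a leaf, then all factors but one are $\calF_j$-measurable and the remaining factor has conditional mean zero. By Lemma~\ref{lem:sums} and H\"older's inequality, their sum has norm at most $Cn^{L/2}\prod_aM_a$. This is immediate if $L=0$. Finally, $n^{-r+I+L/2}\le n^{-v/2}$.
\end{proof}

\subsection{Corollaries and approximation of $p$-values}

\begin{proof}[Proof of Corollary~\ref{cor:sums}]
Here $S=0$ and $D=n^{-r/2}\sum_{e\ni j}\pm\eps_e$, so $E[D\mid\calF_j]=0$. The at most $n^{r-1}$ summands form a node-centered array of order $r-1$ on the other nodes. By Lemma~\ref{lem:sums} we may take $b_j=C_rM\ell^{(r-1)/2}n^{-1/2}$ in Theorem~\ref{thm:main}.
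\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
Fix $j$, $s$, and a coordinate of $F$. Let $P_v$ collect the terms of \eqref{eq:boundedpoly} in which exactly $v$ factors involve $j$. Then $D=P_1+P_3+\cdots$ and $S=P_2+P_4+\cdots$. Node centering gives $E[P_1\mid\calF_j]=0$. Lemma~\ref{lem:forms} with $J=\{j\}$ gives $\|P_v\|_q\le C_qn^{-v/2}$. A maximum over coordinates costs a factor $p^{1/q}$. For large $q$ we may therefore take $b_j=C_\eta n^{-1/2+\eta}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:transfer}]
Fix $\omega,\alpha\in(0,1)$. On $\{T>2\omega\}$ we have $\widehat p\le\Pr^*(T^*>\omega)$, and the right side tends to zero in probability. Hence $\limsup\Pr(T>2\omega)\le\limsup\Pr(\widehat p\le\alpha)=\alpha$. Both $\omega$ and $\alpha$ are arbitrary.
\end{proof}

\begin{lemma}[Approximate statistics]\label{lem:approx}
Let $\widehat p_1,\widehat p_2$ be the $p$-values \eqref{eq:pvalue} for the pairs $(T_1,T_1^*)$ and $(T_2,T_2^*)$. Suppose that $W=|T_1-T_2|+|T_1^*-T_2^*|=\Op(b)$ under the joint law of the data and $\xi$, where $b\ge1/n$. Then
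\[
 \operatorname{err}(\widehat p_1)\le\operatorname{err}(\widehat p_2)+C_\eta n^\eta b/\omega .
\]
\end{lemma}

\begin{proof}
The density of $V^*$ is bounded, so $|\widehat p_1-\widehat p_2|\le Cn^\eta b/\omega+\Pr^*(W>n^\eta b)$. By Markov's inequality, the last term is at most $1/n$ outside an event of probability $C_\eta/n$.
\end{proof}

\section{Estimation with Fixed Effects}\label{app:fe}

We may assume that $n$ is large. In this section $\bm\beta$ is any point with $\bm N\bm\beta=\bm0$ and $|\bm\beta|_\infty\le C_0+1$. The objects $\bm H$, $\bm\delta$, $q$, and $\Pi$ are evaluated at $\bm\beta$, and we write $\Pi(\bm\beta,x)$ when the point matters.

\subsection{Leverage}

If $\bm s$ lies in the span of the $\bm z_e$, then $\sum_em_e'\bm z_e\bm z_e^\top\bm y=\bm s$ has a solution. By Assumption~\ref{ass:design}(ii), it has one with $\bm N\bm y=\bm0$. That solution equals $\bm H^{-1}\bm s$, so
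\begin{equation}\label{eq:normalization}
 \bm N\bm H^{-1}\bm s=\bm0,\qquad \sum_em_e'\bm z_e\bm z_e^\top\bm H^{-1}\bm s=\bm s .
\end{equation}
In particular, $\sum_em_e'q_{ke}\bm z_e=\bm0$. The next bound is of the type used by Simons and Yao (1999).

\begin{lemma}[Leverage]\label{lem:leverage}
The entries of $\bm H^{-1}\bm z_f$ are $O(1/n)$ in the blocks $\bm a_i$, $i\in f$, and $O(1/n^2)$ elsewhere.
\end{lemma}

\begin{proof}
The blocks of $\bm H$ satisfy $\bm H_{\theta i}=O(n)$, $\bm H_{ij}=O(1)$ for $i\ne j$, and $\bm H_{ii}^{-1}=O(1/n)$. Let $\bm y^0$ have blocks $\bm H_{ii}^{-1}\bm z_{f,i}$ for $i\in f$ and zeros elsewhere. Then $\bm r=\bm z_f-\bm H\bm y^0$ has $\bm r_\theta=O(1)$ and $\bm r_i=O(1/n)$ for every $i$.

Put $\bm y=\bm H^{-1}\bm r$ and $w^2=n^2|\bm y_\theta|^2+n\sum_i|\bm y_i|^2$. Assumption~\ref{ass:design} and the Cauchy--Schwarz inequality give $w^2\le C\bm y^\top\bm r\le Cw/n$. Thus $\bm y_\theta=O(n^{-2})$ and $\sum_i|\bm y_i|\le w=O(1/n)$. It follows that
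\[
 \bm H_{ii}\bm y_i=\bm r_i-\bm H_{i\theta}\bm y_\theta-\sum_{j\ne i}\bm H_{ij}\bm y_j=O(1/n),
\]
and so $\bm y_i=O(n^{-2})$. Finally, $\bm H^{-1}\bm z_f=\bm y^0+\bm y$.
\end{proof}

Let $\kappa_{ef}=n^{-1}\ind\{e\text{ and }f\text{ share a node}\}+n^{-2}$. Counting gives
\begin{equation}\label{eq:kappa}
 \kappa_{ef}\le2/n,\qquad\sum_e\kappa_{ef}\le C,\qquad\sum_{e'}\kappa_{ee'}\kappa_{e'f}\le C\kappa_{ef}.
\end{equation}
By Lemma~\ref{lem:leverage}, each coordinate of $\bm\delta(x)$ that enters observation $e$ has the form $\sum_fc_{ef}x_f$ with $|c_{ef}|\le C\kappa_{ef}$. Also $|\bm\delta(x)|_\infty\le C|x|_\infty$ and $|q_{ke}|\le C$.

\begin{lemma}[Coefficients]\label{lem:coefficients}
Each $\Pi_k(\bm\beta,\cdot)$ is a bounded polynomial of degree at most three. Its coefficients in \eqref{eq:boundedpoly} are Lipschitz in $\bm\beta$ for $|\cdot|_\infty$, with a bounded Lipschitz constant.
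\end{lemma}

\begin{proof}
In \eqref{eq:poly}, the multiplier of $x_e$ is $O(1/n)$. The multiplier of $x_fx_{f'}$ is at most $Cn^{-1}(\kappa_{ff'}+\sum_e\kappa_{ef}\kappa_{ef'})=O(n^{-2})$. That of $x_ex_fx_{f'}$ is at most $Cn^{-1}\kappa_{ef}\kappa_{ef'}=O(n^{-3})$.

For two parameter values, with objects at the second marked by a bar,
\[
 (\bm H^{-1}-\bar{\bm H}^{-1})\bm z_f=\sum_{e'}\bm H^{-1}\bm z_{e'}(\bar m_{e'}'-m_{e'}')\,\bm z_{e'}^\top\bar{\bm H}^{-1}\bm z_f .
\]
By \eqref{eq:kappa}, $c_{ef}$ changes by at most $C\kappa_{ef}|\bm\beta-\bar{\bm\beta}|_\infty$. The functions $m_e'$, $m_e''$, $h_{ke}$, $\nabla h_{ke}$, and $\nabla^2h_{ke}$ are bounded and Lipschitz, and hence so is $q_{ke}$. The bounds of the first paragraph now apply to the differences.
\end{proof}

\subsection{Expansion of the residual process}

Let $R(\bm\beta,x)$ be the process \eqref{eq:process} computed from the outcomes $m_e(\bm z_e^\top\bm\beta)+x_e$.

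\begin{lemma}[Deterministic expansion]\label{lem:expansion}
Put $\rho=|\bm\delta(x)|_\infty$ and $L=\max_k|\sum_ex_e\nabla h_{ke}|_1$. If $\rho$ is below a fixed positive constant, then \eqref{eq:estimator} has a unique solution $\bm\beta+\bm y$. It satisfies $|\bm y-\bm\delta|_\infty\le C\rho^2$, and
\[
 |R(\bm\beta,x)-\Pi(\bm\beta,x)|_\infty\le C\{n\rho^3(1+|x|_\infty)+\rho^2L/n\}.
\]
\end{lemma}

\begin{proof}
Let $r_e(\bm y)=m_e(\bm z_e^\top\bm\beta+\bm z_e^\top\bm y)-m_e(\bm z_e^\top\bm\beta)-m_e'\bm z_e^\top\bm y$. For small $\rho$, the map $\bm y\mapsto\bm\delta(x)-\bm\delta(r(\bm y))$ is a contraction of the ball $|\bm y|_\infty\le2\rho$. Its fixed point satisfies $|\bm y-\bm\delta|_\infty\le C\rho^2$, and it solves \eqref{eq:estimator} by \eqref{eq:normalization}. Since every $m_e$ is strictly increasing, any two solutions have the same indices. They are then equal by Assumption~\ref{ass:design}(ii).

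The residuals $\widehat x_e=x_e-m_e'\bm z_e^\top\bm y-r_e(\bm y)$ satisfy $\sum_e\bm z_e\widehat x_e=\bm0$. Together with $\sum_em_e'q_{ke}\bm z_e=\bm0$, this gives
\[
 \sum_eh_{ke}\widehat x_e=\sum_eq_{ke}\{x_e-r_e(\bm y)\}
 =\sum_eq_{ke}\{x_e-\tfrac12(\bm z_e^\top\bm\delta)^2m_e''\}+O(n^2\rho^3).
\]
Next,
\[
 h_{ke}(\bm\beta+\bm y)-h_{ke}=\nabla h_{ke}^\top\bm y+\tfrac12\bm\delta^\top\nabla^2h_{ke}\bm\delta+O(\rho^3),
 \qquad \widehat x_e=x_e-m_e'\bm z_e^\top\bm\delta+O(\rho^2).
\]
The product of these two expressions equals the last two terms in \eqref{eq:poly}, plus $x_e\nabla h_{ke}^\top(\bm y-\bm\delta)$, plus $O(\rho^3(1+|x_e|))$. The sum of $x_e\nabla h_{ke}^\top(\bm y-\bm\delta)$ over $e$ is at most $C\rho^2L$ in absolute value. Dividing by $n$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:expansion}]
Apply Lemma~\ref{lem:expansion} at $\bm\beta_0$ with $x=\eps+d$. By \eqref{eq:model}, $\bm\delta(x)=\bm\delta(\eps)$. Lemmas~\ref{lem:sums} and~\ref{lem:leverage} give $\rho=\Op(n^{-1/2})$. Each node coordinate of $\sum_e\eps_e\nabla h_{ke}$ is $\Op(n^{1/2})$, and each coordinate in the block $\bm\theta$ is $\Op(n)$. Thus $L=\Op(n^{3/2}+n^2|d|_\infty)$. Since $|x|_\infty=\Op(1)$, the remainder is $\Op(n^{-1/2}+|d|_\infty)$. We also obtain
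\begin{equation}\label{eq:rate}
 |\widehat{\bm\beta}-\bm\beta_0|_\infty=\Op(n^{-1/2}).
\end{equation}
Finally,
\[
 \Pi_k(\eps+d)-\Pi_k(\eps)=\frac1n\sum_ed_e\big(q_{ke}+\nabla h_{ke}^\top\bm\delta+\tfrac12\bm\delta^\top\nabla^2h_{ke}\bm\delta\big).
\]
The first term is $\mu_k$, because $\sum_e\bm z_ed_e=\bm0$. By \eqref{eq:kappa}, the other two equal $|d|_\infty$ times a bounded polynomial in $\eps$. They are $\Op(|d|_\infty)$ by Lemma~\ref{lem:forms}.
\end{proof}

\subsection{Size and power}

\begin{lemma}[Bootstrap expansion]\label{lem:bootstrap}
Under Assumptions~\ref{ass:errors}--\ref{ass:instruments},
\[
 |\widehat R^*-\Pi(\bm\beta_0,\xi\circ\eps)|_\infty=\Op(n^{-1/2}+|d|_\infty).
\]
\end{lemma}

\begin{proof}
Fix a small $\eta>0$. Condition on data for which $|\eps|_\infty\le n^\eta$ and $|\widehat{\bm\beta}-\bm\beta_0|_\infty\le n^{-1/2+\eta}$. By \eqref{eq:rate}, the excluded event has probability $O(n^{-D})$ for every $D$. For such data, $|\widehat\eps-\eps|_\infty\le|d|_\infty+Cn^{-1/2+\eta}$.

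Under $\Pr^*$, the arrays $\xi\circ\widehat\eps$ and $\xi\circ\eps$ are bounded by $Cn^\eta$. Both are node centered for $\calF_j=\sigma(\xi_i:i\ne j)$. We have $\widehat R^*=R(\widehat{\bm\beta},\xi\circ\widehat\eps)$. In Lemma~\ref{lem:expansion}, the bounds of the preceding proof give $\rho=\Op(n^{-1/2+\eta})$ and $L=\Op(n^{3/2+\eta})$. Therefore
\[
 |\widehat R^*-\Pi(\widehat{\bm\beta},\xi\circ\widehat\eps)|_\infty=\Op(n^{-1/2+4\eta}).
\]
Replace $\widehat{\bm\beta}$ by $\bm\beta_0$ in the coefficients. Then replace $\widehat\eps$ by $\eps$, one factor at a time. By Lemmas~\ref{lem:coefficients} and~\ref{lem:forms}, each replacement has $L_q(\Pr^*)$ norm at most $C_qn^{4\eta}(n^{-1/2}+|d|_\infty)$. Since $\eta$ is arbitrary, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
By Lemma~\ref{lem:coefficients}, Corollary~\ref{cor:poly} applies to $F=\Pi(\bm\beta_0,\cdot)$. Each $\Phi$ is $1$-Lipschitz for $|\cdot|_\infty$. Proposition~\ref{prop:expansion} and Lemma~\ref{lem:bootstrap} therefore allow us to apply Lemma~\ref{lem:approx} with $b=n^{-1/2}$.
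\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
By Lemmas~\ref{lem:coefficients} and~\ref{lem:forms}, all moments of $\Pi_k(\eps)$ and $\Pi_k(\xi\circ\eps)$ are bounded uniformly in $k$. Proposition~\ref{prop:expansion} and Lemma~\ref{lem:bootstrap} give $T=\Phi(\mu)+\Op(1)$ and $T^*=\Op(1)$. In case (ii), the remainders are $o_p(1)$ and the CvM norms of the polynomials have bounded second moments. There $T=\Phi(\mu)+O_p(1)$ and $T^*=O_p(1)$. In both cases $\widehat p\le\Pr^*(T^*\ge T-1)\to0$ in probability.
\end{proof}

\section{The Filtered Test}\label{app:filter}

\subsection{Resolvent identities and preliminary bounds}

Let $z=\mathrm i\tau$. For a real symmetric matrix $\bm A$, put $\bm K=\bm K(\bm A)=(\bm I-\bm A/z)^{-1}$. Then
\begin{equation}\label{eq:K}
 \|\bm K\|\le1,\qquad \bm K=\bm I+\bm A\bm K/z,\qquad g(\bm A)=\re(\bm A\bm K),
\end{equation}
where the real part is entrywise. Transposes below involve no conjugation. For two real symmetric matrices, the resolvent identity gives
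\begin{equation}\label{eq:resolvent}
 \bm A_1\bm K_1-\bm A_2\bm K_2=\bm K_1(\bm A_1-\bm A_2)\bm K_2,\qquad
 \|g(\bm A_1)-g(\bm A_2)\|_F\le\|\bm A_1-\bm A_2\|_F .
\end{equation}

From now on, $\bm A=\eps/n$ and $\bm u=n^{-1/2}\bm1$. Let $\bm Q$ be the matrix of $q_k$. It has bounded entries and zero diagonal, and $\bm Q\bm u=\bm0$ because the model contains node effects. Define
\[
 F_k(\eps)=\tfrac12\tr\{\bm Qg(\bm A)\}.
\]
Apply Lemma~\ref{lem:forms}, taking $J$ to contain the fixed row indices of the factors $\bm A$. In every $L_q$, the entries of $\bm A\bm Q$, $\bm A\bm1$, and $\bm A\bm Q\bm A\bm1$ are $O(n^{-1/2})$, and the entries of $\bm A\bm Q\bm A$ are $O(1/n)$. Hence, in every $L_q$ and uniformly in $k$,
\begin{equation}\label{eq:matrixbounds}
 \|\bm A\bm Q\|_F=O(n^{1/2}),\qquad\|\bm A\bm Q\bm A\|_F=O(1),\qquad
 |\bm A\bm u|+|\bm A\bm Q\bm A\bm u|=O(n^{-1/2}).
\end{equation}

\subsection{Influence and estimation effects}

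\begin{lemma}[Influence on the filter]\label{lem:filterinfluence}
The numbers $b_j=C_\eta n^{-1/2+\eta}\tau^{-3/2}$ are influence bounds for $F$.
\end{lemma}

\begin{proof}
Fixed sign changes preserve Assumption~\ref{ass:errors}, so we may take $s=\bm1$. Let $\bm v$ be column $j$ of $\bm A$ and let $\bm e_j$ be the $j$th basis vector. Let $\bm A_0$ be $\bm A$ with row and column $j$ set to zero. For $t=\pm1$, put $\bm A_t=\bm A_0+t(\bm e_j\bm v^\top+\bm v\bm e_j^\top)$ and $\bm K_t=\bm K(\bm A_t)$. With $\bm y=\bm K_0\bm v$ and $\nu=\bm v^\top\bm y/z^2$, block inversion gives
\[
 \bm K_t=\bm K_0-\bm e_j\bm e_j^\top+\frac{(\bm e_j+t\bm y/z)(\bm e_j+t\bm y/z)^\top}{1-\nu}.
\]
Since $\bm A_t\bm K_t=z(\bm K_t-\bm I)$ and $Q_{jj}=0$, the odd and even parts are
\[
 D=\re\frac{\bm e_j^\top\bm Q\bm y}{1-\nu},\qquad S=\re\frac{\bm y^\top\bm Q\bm y}{2z(1-\nu)} .
\]
The number $1/(1-\nu)$ is a diagonal entry of $\bm K_1$, so its modulus is at most one. Also $|\bm y|\le|\bm v|$, $|\nu|\le|\bm v|^2/\tau^2$, and $\bm y=\bm v+\bm A_0\bm y/z$. Therefore
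\begin{align*}
 |\bm e_j^\top\bm Q\bm y|&\le|\bm e_j^\top\bm Q\bm v|+|\bm A_0\bm Q\bm e_j|\,|\bm v|/\tau,\\
 |\bm y^\top\bm Q\bm y|&\le|\bm v^\top\bm Q\bm v|+2|\bm A_0\bm Q\bm v|\,|\bm v|/\tau+\|\bm A_0\bm Q\bm A_0\|_F|\bm v|^2/\tau^2 .
\end{align*}
The entrywise bounds preceding \eqref{eq:matrixbounds} remain valid when a factor $\bm A$ is replaced by $\bm A_0$, since this only sets some coefficients to zero. Moreover $|\bm v|=O(n^{-1/2})$ in every $L_q$. The two right sides are thus $O(n^{-1/2}\tau^{-1})$ and $O(n^{-1}\tau^{-2})$ in every $L_q$. This gives $D=O(n^{-1/2}\tau^{-1})$ and $S=O(n^{-1}\tau^{-3})$.

The matrix $\bm K_0$ is $\calF_j$-measurable, so $E[\bm e_j^\top\bm Q\bm y\mid\calF_j]=0$. The difference between $D$ and $\re(\bm e_j^\top\bm Q\bm y)$ is at most $|\nu|\,|\bm e_j^\top\bm Q\bm y|$, which is $O(n^{-3/2}\tau^{-3})$ in every $L_q$. Maxima over $k$ cost a factor $n^\eta$.
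\end{proof}

\begin{lemma}[Estimation and drift]\label{lem:filterestimation}
Under Assumptions~\ref{ass:errors}--\ref{ass:linear},
\[
 |\widetilde R-F(\eps)-\mu|_\infty=\Op(n^{-1/2}\tau^{-2}),\qquad
 |\widetilde R^*-F(\xi\circ\eps)|_\infty=\Op(n^{-1/2}).
\]
\end{lemma}

\begin{proof}
In the linear model $\widehat{\bm\beta}-\bm\beta_0=\bm\delta(\eps)$. Lemmas~\ref{lem:sums} and~\ref{lem:leverage} give $\bm\delta_\theta=\Op(1/n)$ and $\delta_i=\Op(n^{-1/2})$. Define
\[
 B_{ij}=(d_{ij}-\bm X_{ij}^\top\bm\delta_\theta)/n\quad(i\ne j),\qquad B_{ii}=2\delta_i/n .
\]
Then $\|\bm B\|_F=\Op(1/n)$, and $\widehat A_{ij}=A_{ij}+B_{ij}-(\delta_i+\delta_j)/n$ for all $i,j$. Let $\bm J=\bm I-\bm u\bm u^\top$. The normal equations give $\widehat{\bm A}\bm u=\bm0$, so $\widehat{\bm A}=\bm J\widehat{\bm A}\bm J=\bm J(\bm A+\bm B)\bm J$. Hence
\begin{equation}\label{eq:difference}
 \widehat{\bm A}-\bm A=\bm J\bm B\bm J-\bm u\bm w^\top-\bm w\bm u^\top,\qquad
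 \bm w=\bm A\bm u-\tfrac12(\bm u^\top\bm A\bm u)\bm u,
\end{equation}
and $|\bm w|=\Op(n^{-1/2})$. Since $\bm Q\widehat{\bm A}=\bm Q(\bm A+\bm B)\bm J$ and $\|\bm Q\|\le Cn$, \eqref{eq:matrixbounds} also gives $\|\bm Q\widehat{\bm A}\|_F=\Op(n^{1/2})$ and $\|\bm A\bm Q\widehat{\bm A}\|_F=\Op(1)$.

Let $\widehat{\bm K}=\bm K(\widehat{\bm A})$. By \eqref{eq:resolvent},
\[
 \widetilde R_k-F_k(\eps)=\tfrac12\re\tr\{\bm K\bm Q\widehat{\bm K}(\widehat{\bm A}-\bm A)\}.
\]
We insert the three terms of \eqref{eq:difference}. First, \eqref{eq:K} gives
\[
 \|\bm K\bm Q\widehat{\bm K}-\bm Q\|_F\le(\|\bm A\bm Q\|_F+\|\bm Q\widehat{\bm A}\|_F)/\tau=\Op(n^{1/2}/\tau).
\]
The first term therefore contributes $\frac12\tr(\bm Q\bm B)+\Op(n^{-1/2}/\tau)$. Here $\frac12\tr(\bm Q\bm B)=\mu_k$, because both $q_k$ and $d$ are orthogonal to the regressors. The second term contributes zero, because $\bm Q\widehat{\bm K}\bm u=\bm Q\bm u=\bm0$. For the third, use $\bm u^\top\bm K\bm Q=\bm u^\top\bm K\bm A\bm Q/z$, $\widehat{\bm K}\bm w=\bm w+\widehat{\bm A}\widehat{\bm K}\bm w/z$, and $\bm Q\bm w=\bm Q\bm A\bm u$. These give
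\[
 |\bm u^\top\bm K\bm Q\widehat{\bm K}\bm w|\le|\bm A\bm Q\bm A\bm u|/\tau+\|\bm A\bm Q\widehat{\bm A}\|_F|\bm w|/\tau^2=\Op(n^{-1/2}\tau^{-2}),
\]
which proves the first claim.

A sign flip conjugates $\bm A$ by a diagonal orthogonal matrix. Hence
\begin{equation}\label{eq:equivariance}
 F_k(\xi\circ\eps)=\sum_{i<j}q_{k,ij}\,\xi_i\xi_j\,g(\bm A)_{ij}.
\end{equation}
By Lemma~\ref{lem:sums} and \eqref{eq:resolvent}, the $L_q(\Pr^*)$ norm of $\widetilde R_k^*-F_k(\xi\circ\eps)$ is at most $C_q\|\widehat{\bm A}-\bm A\|_F$. This is $\Op(n^{-1/2})$ by \eqref{eq:difference}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:filter}]
The bound is trivial unless $\tau\ge n^{-1/9}$. Apply Theorem~\ref{thm:main} with Lemma~\ref{lem:filterinfluence}. Then apply Lemmas~\ref{lem:filterestimation} and~\ref{lem:approx} with $b=n^{-1/2}\tau^{-2}\le n^{-1/6}\tau^{-3/2}$.
\end{proof}

\subsection{Oracle equivalence}

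\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
\emph{(i) Consistency of the filter.}
Put $\bm Z=\zeta/n$, and let $\bm M$ be symmetric with rank at most $r$. By \eqref{eq:resolvent}, $\|g(\bm A)-g(\bm M+\bm Z)\|_F\le\|\gamma/n-\bm M\|_F$. The same identity shows that $g(\bm M+\bm Z)-g(\bm Z)$ has rank at most $2r$. Its operator norm is at most $\tau$, since $|g|\le\tau/2$. Finally, $|g(t)-t|\le t^2/\tau$. Thus
\[
 \|g(\bm A)-\bm Z\|_F\le\|\gamma/n-\bm M\|_F+\tau\sqrt{2r}+\{\tr(\bm Z^4)\}^{1/2}/\tau .
\]
By Assumption~\ref{ass:oracle} and the conditions on $\tau$, the left side tends to zero in probability.

\emph{(ii) Removal of the interaction.}
Consider the following function of the node-centered array $(\gamma,\zeta)$:
\[
 \Delta_k(\gamma,\zeta)=F_k(\gamma+\zeta)-\frac1n\sum_{i<j}q_{k,ij}\zeta_{ij}.
\]
The subtracted sum has no even part. Its odd part has conditional mean zero and is $O(n^{-1/2})$ in every $L_q$. The influence bounds of Lemma~\ref{lem:filterinfluence} therefore hold for $\Delta$, with a larger constant. For small $\eta$ they satisfy
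\[
 \ell^2\sum_jb_j^3\le C_\eta\ell^2n^{-1/2+3\eta}\tau^{-9/2}\to0 .
\]
By \eqref{eq:equivariance} and the orthonormality of the products $\xi_i\xi_j$,
\[
 E^*\Delta_k(\xi\circ\gamma,\xi\circ\zeta)^2=\sum_{i<j}q_{k,ij}^2\{g(\bm A)-\bm Z\}_{ij}^2\le C\|g(\bm A)-\bm Z\|_F^2 .
\]
Hence $\Phi_{\rm CvM}(\Delta(\xi\circ\gamma,\xi\circ\zeta))\to0$ in probability. Corollary~\ref{cor:transfer} then gives $\Phi_{\rm CvM}(\Delta(\gamma,\zeta))\to0$ in probability. These two limits and Lemma~\ref{lem:filterestimation} prove part (i) of the theorem.

\emph{(iii) The envelope.}
With the single instrument $h=nd$ we have $q=h$. Thus
\[
 R^o=\sum_{i<j}d_{ij}\zeta_{ij}+\sum_{i<j}d_{ij}^2\rightsquigarrow N(\sigma^2\vartheta^2,\sigma^4\vartheta^2).
\]
For the bootstrap we use the argument of Hoeffding (1952). Take independent sign vectors $\xi$ and $\xi'$. Given both, the two versions of $R^{o,*}$ are centered and jointly normal. Their variances are $\sigma^2\sum d_{ij}^2$, and their covariance is $\sigma^2\sum d_{ij}^2\xi_i\xi_j\xi_i'\xi_j'$. The covariance has second moment $\sigma^4\sum d_{ij}^4=O(n^{-2})$. The pair therefore converges to two independent $N(0,\sigma^4\vartheta^2)$ variables. It follows that the conditional distribution function of $R^{o,*}$ converges in mean square, at every point, to that of this normal law. Part (i) of the theorem and $\omega\to0$ now give the stated power.

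An observer who knows $\gamma$ and $\bm\beta_0$ sees $\zeta$ under the null and $\zeta+d$ under the alternative. The array $\gamma$ is independent of these and has the same law in both cases. By the Neyman--Pearson lemma, a test of size $\alpha_n$ has power at most
\[
 \Pr\Big\{N(0,1)>z_{1-\alpha_n}-\Big(\sum_{i<j}d_{ij}^2\Big)^{1/2}\big/\sigma\Big\}.
\]
Letting $n\to\infty$ with $\limsup\alpha_n\le\alpha$ completes the proof.
\end{proof}

\end{document}
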